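# The Breakdown Point of Vectorized Long-Cycle Message Passing for Rotation Synchronization

Claude

*Autonomous unpublished manuscript*

## Abstract

LongSync estimates the corruption of relative rotations from cycles of length $c$. It is fast because it needs only the weighted mean of the squared cycle inconsistencies, which matrix products can compute. We determine how much adversarial corruption this approach can tolerate. We consider all deterministic, anonymous message passing methods in which an edge sees $k$ weighted moments of its squared cycle inconsistencies, and we require convergence at a rate independent of the instance. For odd $k\le c-2$, the supremum of the tolerable fraction of bad cycles per edge is exactly
$$\frac{\sin^2k\varphi}{1+\sin^2k\varphi},\qquad \varphi=\arcsin\frac1{c-1}.$$
For all $k$ it has order $\min(1,k^2/c^2)$, and matrix-valued moments raise it to order $\min(1,k/c)$. The matching algorithm reaches the information-theoretic limit $1/2$ with $k=O(c)$. For LongSync itself, we construct instances with a fraction slightly below $1/((c-1)^2+1)$ on which it converges to a wrong answer, contradicting its stated adversarial guarantee. We prove a corrected guarantee at $1/((c-1)^2+9)$.

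## 1. Introduction

Rotation synchronization estimates camera orientations from measurements of their relative rotations. In structure from motion, many measurements are wrong, and repeated patterns in a scene can make the wrong ones agree with each other. This motivates guarantees against adversarial corruption. Cycle-Edge Message Passing (CEMP) [2] provides them by comparing each measurement with the products of measurements around its triangles. Some graphs have no triangles, such as the bipartite graphs that link clusters in distributed synchronization. These require longer cycles, which are expensive to enumerate.

Li, Shi and Lerman [1] avoid the enumeration with LongSync. They average *squared* chordal inconsistencies, which are affine in the product of rotations along a cycle and can therefore be summed by matrix operations. They state an adversarial guarantee when the fraction $\lambda$ of bad cycles through each edge is below $1/(1+(c-1)^2)$. This bound decays quickly with $c$, whereas enumerating the cycles and taking a majority vote works for every $\lambda<1/2$. The loss could be due to the analysis, to the reweighting rule, or to the vectorization.

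In this work, we show that it is due to the statistic that is vectorized. No deterministic, anonymous reweighting rule based on that statistic converges uniformly above $1/(1+(c-1)^2)$. We then determine what is gained by applying the same matrix operations to larger representations of the rotations. The answer is governed by Chebyshev polynomials. Their values give an algorithm, and their extremal points give the hard instances.

### 1.1 Related Work

For triangles, Lerman and Shi [2] prove linear convergence of CEMP when $\lambda<1/4$ with hard thresholds, and when $\lambda<1/5$ with exponential weights. Our convergence proofs follow their induction on a shrinking error bound. Related guarantees hold for hypergraphs [3] and camera locations [4]. DESC [5] needs only one good triangle per edge, but its guarantee concerns a global minimizer and excludes consistent corrupted triangles. The closest result is Theorem C.1 of [1]. All these works give sufficient conditions, and we know of no earlier converse for vectorized methods.

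Higher representations have been used for synchronization under random noise [6, 7], where low-degree lower bounds are also known [8, 9]. Those bounds concern polynomials of the whole input. In our setting only the cycle statistic is polynomial, while the updates are arbitrary.

Our lower bound combines two classical ideas. One is the duality between polynomial approximation and moment matching [10, 11]. The other is local indistinguishability in anonymous networks [12]. The main difficulty is that a corrupted edge can mislead its neighbors only if it is itself disguised. The moments must therefore agree for a whole range of corruption levels at once, on a finite graph.

### 1.2 Contributions of This Work

- We find the breakdown point for uniform convergence of deterministic, anonymous methods of degree $k$. It is exact for scalar methods of odd degree $k\le c-2$. It is tight up to absolute constants for scalar and matrix methods of every degree.
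- We give a vectorized algorithm that attains these bounds. It tolerates every $\lambda<1/2$ with degree 3 for triangles and with degree 5 for 4-cycles.
- We disprove Theorem C.1 of [1] for every $c\ge3$, and prove a replacement whose threshold is asymptotically optimal for LongSync as $c\to\infty$.

## 2. Problem Formulation and Preliminaries

Fix $d\ge2$ and $c\ge3$. An instance consists of a finite simple graph $([n],E)$, ground truth rotations $R_i^*\in SO(d)$, and measurements $R_{ij}=R_{ji}^{-1}\in SO(d)$ for $ij\in E$. An edge is *clean* if $R_{ij}$ equals $R_{ij}^*=R_i^*R_j^{*-1}$. The other measurements are arbitrary.

### 2.1 Notations and Definitions

Write $m=c-1$ and $\varphi=\arcsin(1/m)$. The norm $\|X\|=\|X\|_F/\sqrt{2d}$ induces the chordal distance of [1], which is at most $\sqrt2$. The goal is to estimate the corruption levels $s_{ij}^*=\|R_{ij}-R_{ij}^*\|$.

Let $N_{ij}$ be the set of simple $c$-cycles through $ij$. For $L\in N_{ij}$, let $R_L$ be the product of the measurements along $L\setminus ij$ from $i$ to $j$, and set
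$$H_L=R_LR_{ij}^{-1},\qquad d_L=\|H_L-I\|,\qquad s_L^*=\sum_{e\in L\setminus ij}s_e^*.$$
The triangle inequality and bi-invariance give
$$|d_L-s_{ij}^*|\le s_L^*.\tag{1}$$

The cycle $L$ is *good* for $ij$ if $s_L^*=0$, and *bad* otherwise. In a *$\lambda$-instance*, every $N_{ij}$ is nonempty and at most a fraction $\lambda$ of it is bad. We always take $0<\lambda<1$ and write $\kappa=\lambda/(1-\lambda)$.

### 2.2 Review of LongSync

LongSync starts from $w_L^{(0)}=1$ and iterates
$$s_{ij}^{(t)}=\left(\frac{\sum_{L\in N_{ij}}w_L^{(t)}d_L^2}{\sum_{L\in N_{ij}}w_L^{(t)}}\right)^{1/2},\qquad w_L^{(t+1)}=\prod_{e\in L\setminus ij}e^{-\beta_ts_e^{(t)}}.\tag{2}$$
Since $d_L^2=1-\operatorname{tr}(H_L)/d$, it needs only $\sum_Lw_L$ and $\sum_Lw_LR_L$. For a matrix $W$ of edge weights, these sums form the matrices called $f_c(W)$ and $g_c(W,R)$ in [1].

### 2.3 Methods of Degree $k$

**Definition 2.1.** Let $k\ge1$. A *method of degree $k$* keeps a state, from an arbitrary set, on each directed edge. All states are initially equal. At iteration $t\ge0$, each $L\in N_{ij}$ gets a weight $w_L$, which is a function of $t$ and the sequence of states along $L$. For $a=0,\dots,k$, the edge $ij$ then receives
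$$\sum_{L\in N_{ij}}w_Ld_L^{2a}\quad\text{(scalar method)}\qquad\text{or}\qquad\sum_{L\in N_{ij}}w_LH_L^{\otimes a}\quad\text{(matrix method)}.$$
Its estimate $s_{ij}^{(t)}$ and its next state are functions of $t$, its current state and these sums.

These methods are deterministic and anonymous, meaning that all edges apply the same functions. The functions may be discontinuous, and the states may store the whole history. LongSync is a scalar method of degree 1, and every scalar method is a matrix method of the same degree.

**Definition 2.2.** A method *tolerates* $\lambda$ if there is a sequence $\epsilon_t\to0$ such that $\max_e|s_e^{(t)}-s_e^*|\le\epsilon_t$ on every $\lambda$-instance. The *breakdown points* $\lambda_{\rm sc}(c,k)$ and $\lambda_{\rm mat}(c,k)$ are the suprema of the values tolerated by scalar and matrix methods of degree $k$, respectively.

The adversarial guarantees in [1, 2] have this uniform form.

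## 3. Our Method: ChebSync

### 3.1 ChebSync: Modification of LongSync

Suppose that all surviving edges have corruption at most $\tau$. The good cycles of a clean edge have inconsistency 0, while its bad cycles may have inconsistency as large as $m\tau$. We therefore score edges with a polynomial that rises quickly from 0 and stays bounded on $[0,m\tau]$.

Let $T_j$ be the Chebyshev polynomial of degree $j$, and define
$$P_k(x)=\tfrac12\big(1-T_k(1-2x^2)\big),\qquad Q_k(x)=(-1)^{k-1}T_{2k-1}(x).$$
Then $P_k(\sin\psi)=\sin^2k\psi$ and $Q_k(\sin\psi)=\sin(2k-1)\psi$. For odd $k$, the polynomial $P_k$ is nonnegative on $\mathbb R$. Also let
$$M(j,b)=\max\Big\{b,\frac1{\sin(\pi/2j)}\Big\},\qquad \sigma(j,b)=\sin\min\Big\{j\arcsin\frac1b,\frac\pi2\Big\}.$$
On $[0,1]$, the function $x\mapsto\sin(j\arcsin(x/M(j,b)))$ increases from 0 to $\sigma(j,b)$.

The scalar version of the algorithm, for odd $k$, and the matrix version respectively use
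$$\Phi_\tau(L)=P_k\Big(\frac{d_L}{M(k,m)\tau}\Big),\qquad \Phi_\tau(L)=Q_k\Big(\frac{d_L}{M(2k-1,c)\tau}\Big)\frac{H_L-I}{d_L}.$$
The first has degree $k$ in $d_L^2$. Since $Q_k$ is odd, the second is a polynomial of degree $k$ in the entries of $H_L$.

> **Algorithm 1 (ChebSync).** Input: the measurements, $c$, $k$, $\lambda$, and $r\in(0,1)$.
>
> Set $E_0=E$. For $t=0,1,\dots$, let $\tau_t=\sqrt2\,r^t$ and do the following.
> 1. For each $ij\in E$, average $d_L^2$ and $\Phi_{\tau_t}(L)$ over the cycles $L\in N_{ij}$ with $L\setminus ij\subseteq E_t$.
> 2. Output the square root of the first average as $s_{ij}^{(t)}$.
> 3. Let the score of $ij$ be the second average, or its norm in the matrix version.
> 4. Let $E_{t+1}$ consist of the edges of $E_t$ with score at most $\lambda$.

Reversing $ij$ transposes every $H_L$ and conjugates it by the same rotation. Hence the score does not depend on the direction of the edge.

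**Proposition 3.1.** *Assume $\kappa<\sigma(k,m)^2$ for the scalar version with odd $k$, or $\kappa<\sigma(2k-1,c)/2$ for the matrix version. Then there is $r<1$, depending only on $c,k,\lambda$, such that on every $\lambda$-instance*
$$\max_{e\in E}|s_e^{(t)}-s_e^*|\le\sqrt2\,m\,r^t\qquad\text{for all }t\ge0.$$

### 3.2 Computational Complexity

Let $R^{[a]}$ be the block matrix with blocks $R_{ij}^{\otimes a}$. Tensor powers preserve products, so
$$\sum_{L\in N_{ij}}w_LH_L^{\otimes a}=g_c(W,R^{[a]})[i,j]\,\big(R_{ij}^{\otimes a}\big)^\top.$$
An iteration of ChebSync thus uses one evaluation of $f_c$ and $k$ evaluations of $g_c$. For fixed $c,d,k$, its cost has the same order in $n$ as an iteration of LongSync.

For $SO(3)$, the irreducible representations of dimensions $3,5,\dots,2k+1$ can replace the tensor powers. Conversely, the entries of any continuous representation $\pi$ of $SO(3)$ of dimension at most $2k+1$ are polynomials of degree at most $k$. Matrix methods of degree $k$ therefore have access to $\sum_Lw_L\pi(H_L)$ for every such $\pi$.

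## 4. Theory for Adversarial Corruption

The following theorem is our main result. All proofs are in the supplementary material.

**Theorem 4.1.** *Let $d\ge2$, $c\ge3$ and $k\ge1$.*

1. *If $k$ is odd and $k\le c-2$, then*
$$\lambda_{\rm sc}(c,k)=\frac{\sin^2k\varphi}{1+\sin^2k\varphi}.$$
*In particular, $\lambda_{\rm sc}(c,1)=1/(1+(c-1)^2)$.*
2. *If $k$ is odd and $k\varphi\ge\pi/2$, then $\lambda_{\rm sc}(c,k)=\lambda_{\rm mat}(c,k)=1/2$. No algorithm of any kind tolerates $\lambda>1/2$.*
3. *Up to absolute constants, $\lambda_{\rm sc}(c,k)\asymp\min(1,k^2/c^2)$ and $\lambda_{\rm mat}(c,k)\asymp\min(1,k/c)$.*

Within this class, tolerating a constant fraction of bad cycles on $SO(3)$ thus requires representations of dimension $\Omega(c)$. The impossibility statements for degree $k$ follow from the next theorem.

**Theorem 4.2.** *Consider either scalar methods of degree $k\le c-2$ with $\kappa>\sin^2k\varphi$, or matrix methods of degree $k$ with $\lambda>1-e^{-2k/(c-2)}$. There are $\delta,C>0$, depending only on $c,d,k,\lambda$, with the following property. For every $T\ge0$ there is a $\lambda$-instance with $n\le C^{T+1}$ on which every such method satisfies*
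$$\max_{e\in E}|s_e^{(t)}-s_e^*|\ge\delta\qquad\text{for all }t\le T.$$
*The graph has no cycle shorter than $c$, and it is bipartite when $c$ is even.*

The instance does not depend on the method. The error therefore persists for $\Omega(\log n)$ iterations even if the update rules are tuned to the instance, or if shorter cycles are also used.

For LongSync, the failure can be made permanent.

**Theorem 4.3.** *Let $d\ge2$ and $c\ge3$.*

1. *Let $\lambda=1/(m^2+9)$, $r=(m^2+8)/(m\sqrt{m^2+16})>1$ and $\beta_t=r^t/m$. On every $\lambda$-instance, LongSync satisfies $\max_e|s_e^{(t)}-s_e^*|\le2r^{-t}$ for all $t\ge0$.*
2. *For every $B\ge1$ there is $\lambda<1/(m^2+1)$ with the following property. For every schedule with $\beta_0\le B$, $\inf_t\beta_t\ge1/B$ and $\beta_t\to\infty$, some $\lambda$-instance has a node that meets both clean and corrupted edges, and at which LongSync reverses them. That is, $s_e^{(t)}\to0$ on its corrupted edges and $s_e^{(t)}\to\Delta>0$ on its clean edges.*

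Theorem C.1 of [1] asserts convergence whenever $\lambda<1/(m^2+1)$, $\beta_0\le1/m$ and $\beta_t=\beta_0r^t$ with $1<r<1/(m\sqrt\kappa)$. Part 2, with $B=m$ and $\beta_0=1/m$, contradicts it. The last display of its proof needs $4\kappa m^2r^2\le1$, so that argument covers only $\lambda<1/(4m^2+1)$. Our example does not concern the results of [1] on uniform corruption. Table 1 compares the thresholds.

| Result | $c=3$ | $c=4$ | $c=5$ | $c=6$ |
|---|---|---|---|---|
| LongSync, by the argument in [1] | 1/17 | 1/37 | 1/65 | 1/101 |
| LongSync, by Theorem 4.3 | 1/13 | 1/18 | 1/25 | 1/34 |
| $\lambda_{\rm sc}(c,1)$ | 1/5 | 1/10 | 1/17 | 1/26 |
| $\lambda_{\rm sc}(c,3)$ | 1/2 | $\ge0.420$ | $\approx0.321$ | $\approx0.244$ |
| Degree sufficient for every $\lambda<1/2$ | 3 | 5 | 7 | 9 |

*Table 1. Thresholds for the fraction of bad cycles per edge.*

## 5. Conclusion

We quantified the robustness that is lost when long cycles are summarized by a few moments, and gave a vectorized algorithm that attains the resulting tradeoff. Our results have some limitations. First, the general lower bound does not cover randomized methods, such as cycle sampling, or methods that run for more than order $\log n$ iterations. Second, the exact constants remain open for matrix methods and for the scalar degrees not covered by Theorem 4.1. Third, our analysis is for the noiseless worst case, and we have not tested ChebSync on data. Its behavior under noise is a natural next question.

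## References

[1] S. Li, Y. Shi and G. Lerman. Efficient detection of long consistent cycles and its application to distributed synchronization. *CVPR*, 2024. arXiv:2407.04260.

[2] G. Lerman and Y. Shi. Robust group synchronization via cycle-edge message passing. *Found. Comput. Math.*, 2022. arXiv:1912.11347.

[3] A. L. Duncan and J. Kileel. Higher-order group synchronization. arXiv:2505.21932.

[4] S. Li, Y. Shi and G. Lerman. Cycle-Sync: Robust global camera pose estimation through enhanced cycle-consistent synchronization. arXiv:2511.02329.

[5] Y. Shi, C. Wyeth and G. Lerman. Robust group synchronization via quadratic programming. *ICML*, 2022.

[6] A. Perry, A. S. Wein, A. S. Bandeira and A. Moitra. Message-passing algorithms for synchronization problems over compact groups. *Comm. Pure Appl. Math.*, 2018.

[7] T. Gao and Z. Zhao. Multi-frequency phase synchronization. *ICML*, 2019.

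[8] A. Kireeva, A. S. Bandeira and D. Kunisky. Computational lower bounds for multi-frequency group synchronization. arXiv:2406.03424.

[9] Z. Li. Improved computational lower bound of estimation for multi-frequency group synchronization. arXiv:2601.20522.

[10] O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[11] Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.*, 2019.

[12] D. Angluin. Local and global properties in networks of processors. *STOC*, 1980.

[13] T. J. Rivlin. *Chebyshev Polynomials*, 2nd ed. Wiley, 1990.

# Supplementary Material

## A. Proof of Proposition 3.1

By continuity, choose $r<1$ with $P_k(r/M(k,m))>\kappa$ in the scalar case, and with $Q_k(r/M(2k-1,c))>2\kappa$ in the matrix case. We show by induction that $E_t$ contains all clean edges and that $s_e^*\le\tau_t$ on $E_t$. This is clear for $t=0$.

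Assume it for $t$. Every good cycle is included in step 1, so at most a fraction $\lambda$ of the included cycles is bad. By (1), each included cycle satisfies
$$|d_L-s_{ij}^*|\le m\tau_t.\tag{3}$$

If $ij$ is clean, its good cycles contribute 0 to the score. By (3), each bad cycle contributes a term of size at most 1. The score is at most $\lambda$, so the edge survives.

Now let $ij\in E_t$ with $s_{ij}^*>r\tau_t$. In the scalar case, good cycles contribute more than $\kappa$ and all terms are nonnegative. The score thus exceeds $(1-\lambda)\kappa=\lambda$.

In the matrix case, all good cycles have $H_L=R_{ij}^*R_{ij}^{-1}$. They contribute the same matrix, of norm greater than $2\kappa$. The bad cycles have $d_L\le c\tau_t$, so their terms have norm at most 1. The score thus exceeds $2\kappa(1-\lambda)-\lambda=\lambda$.

In both cases the edge is removed, which completes the induction. The error bound follows from (3), which holds for every $ij\in E$. ∎

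## B. Proof of Theorem 4.2

We first match moments using real weights, then make the weights integral, and finally realize them as cycle counts.

### B.1 Simultaneous Moment Matching

In the scalar case, let $b=m$ and let $\mathcal V$ be the space of even real polynomials of degree at most $2k$. In the matrix case, let $b=m-1$ and let $\mathcal V$ be the space of all real polynomials of degree at most $2k$.

**Lemma B.1.** *Under the assumptions of Theorem 4.2, there are finitely many points $x_j\in[-b,b]$ and numbers $\mu_j\ge0$, with $\sum_j\mu_j<1/(1-\lambda)$, such that the following holds. For every $y\in[-1,1]$ there are real numbers $a_j(y)\le\mu_j$ satisfying*
$$P(y)=\sum_ja_j(y)P(x_j)\qquad\text{for all }P\in\mathcal V.\tag{4}$$

*Proof in the scalar case.* For $0\le j\le k$, put $\psi_j=j\pi/(2k)$ and $x_j=m\sin\psi_j$. Take the Lagrange polynomials
$$a_j(y)=\prod_{i\ne j}\frac{y^2-x_i^2}{x_j^2-x_i^2},$$
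which satisfy (4). Write $|y|=m\sin\psi$ with $0\le\psi\le\varphi$. Since $\varphi<\tan\varphi<1/(m-1)$, we have $k\varphi<1$. In particular, $\varphi<\psi_1$ and $x_1>1$.

The product formula now shows that $0\le a_0(y)\le1$. It also shows that $a_j(y)$ has sign $(-1)^{j-1}$ for $j\ge1$ and $0<|y|\le1$.

The function $\sin2\psi\,\sin2k\psi$ is a polynomial of degree $k+1$ in $\sin^2\psi$, and it vanishes at every $\psi_j$. Hence, for $j\ge1$, the quantity $|a_j(y)|$ is a constant multiple of
$$\frac{\sin2\psi\,\sin2k\psi}{\cos^2\psi-\cos^2\psi_j}=2\cdot\frac{\tan\psi}{\psi}\cdot\frac{\cos^2\psi}{\cos^2\psi-\cos^2\psi_j}\cdot\psi\sin2k\psi.$$
Each factor is positive and nondecreasing on $(0,\varphi]$. For the last factor, this holds because $2k\varphi<2$ and $x\sin x$ increases on $[0,2]$.

We may therefore take $\mu_0=1$, $\mu_j=a_j(1)$ for odd $j$, and $\mu_j=0$ otherwise. The polynomial $P_k(x/m)$ equals 1 at the nodes of odd index and 0 at the others. Applying (4) to it at $y=1$ gives
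$$\sum_j\mu_j=1+\sin^2k\varphi<1+\kappa=\frac1{1-\lambda}.$$

*Proof in the matrix case.* We use V. Markov's coefficient inequality (see [13]). It states that if $\deg P\le N$ and $|P|\le1$ on $[-1,1]$, then for $0\le l\le N$,
$$|P^{(l)}(0)|\le\max\big\{|T_N^{(l)}(0)|,\,|T_{N-1}^{(l)}(0)|\big\}\le N^l.$$
Equip $\mathcal V$ with the supremum norm on $[-b,b]$. The functional $P\mapsto P^{(l)}(0)$ then has norm at most $(2k/b)^l$.

Since $\mathcal V$ is finite-dimensional, its dual unit ball is the convex hull of the signed point evaluations. So there is one finite set of nodes such that, for $0\le l\le2k$,
$$P^{(l)}(0)=\sum_j\rho_{lj}P(x_j),\qquad\sum_j|\rho_{lj}|\le(2k/b)^l.$$
Take $a_j(y)=\sum_l\rho_{lj}y^l/l!$ and $\mu_j=\sum_l|\rho_{lj}|/l!$. Taylor's formula gives (4), and $\sum_j\mu_j\le e^{2k/b}<1/(1-\lambda)$. ∎

### B.2 Integer Counts

For an angle $\alpha$, let $\mathcal F_\alpha$ be the span of the functions $x\mapsto\cos(l\alpha x)$ for $0\le l\le k$. In the matrix case, include the functions $\sin(l\alpha x)$ as well.

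**Lemma B.2.** *There are integers $K,D_0\ge1$, an angle $\alpha\in(0,\pi/K)$, and positive integer-valued functions $\nu$ and $\nu_{-K},\dots,\nu_K$ on $\{-bK,\dots,bK\}$ with the following properties. The function $\nu$ is even, its total $D=\sum_x\nu(x)$ satisfies $D_0\ge(1-\lambda)D$, and*
$$D_0F(y)+\sum_x\nu_y(x)F(x)=\sum_x\nu(x)F(x)\tag{5}$$
*for all $F\in\mathcal F_\alpha$ and all integers $|y|\le K$.*

*Proof.* Add nodes with $\mu_j=a_j=0$ to those of Lemma B.1 until the linear system (4), in the unknowns $a_j$, has full row rank. The numbers $a_j(y)$ are uniformly bounded, because they sum to 1 and are bounded above. Choose rationals $\mu_j'>\mu_j$ with $\sum_j\mu_j'<1/(1-\lambda)$.

Put $p_\theta(x)=2(1-\cos\theta x)/\theta^2$. The space $\mathcal F_\theta$ has the basis $p_\theta^l$ for $0\le l\le k$, together with $p_\theta^l\sin(\theta x)/\theta$ for $0\le l<k$ in the matrix case. As $\theta\to0$, this basis converges uniformly on $[-b,b]$ to the monomial basis of $\mathcal V$.

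Small perturbations of a matrix of full row rank have uniformly bounded right inverses. Hence we can fix rational nodes $x_j'\in[-b,b]$ near $x_j$ such that, for all small $\theta>0$ and all $y\in[-1,1]$, the system
$$F(y)=\sum_ja_j'F(x_j')\qquad(F\in\mathcal F_\theta)$$
has a solution with $a_j'<\mu_j'$ for all $j$.

Let $K$ be a common denominator of the $x_j'$. Choose a small $\alpha>0$ with rational sine and cosine, and put $\theta=K\alpha$. For $y\in K^{-1}\mathbb Z$, the system has rational coefficients in the trigonometric basis. Its rational solutions are dense among its real solutions, so we may take the $a_j'$ rational.

Rescale the variable by $K$. For each integer $|y|\le K$, we obtain
$$F(y)+\sum_j(\mu_j'-a_j')F(Kx_j')=\sum_j\mu_j'F(Kx_j')\qquad(F\in\mathcal F_\alpha),$$
with positive rational weights. Average this identity with the one for $-y$ applied to $F(-\,\cdot)$. The weights on the right become even, and their total is unchanged.

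Multiply by a large common denominator $D_0$, and add $\sum_{|x|\le bK}F(x)$ to both sides. This gives (5) with positive integer weights. Finally, $D=D_0\sum_j\mu_j'+2bK+1$, which is at most $D_0/(1-\lambda)$ for large $D_0$. ∎

### B.3 The Instance

An *ear* on an edge $ij$ is a path of length $m$ from $i$ to $j$ with new interior nodes. Any cycle that uses the ear consists of the ear and an old path from $i$ to $j$. Adding an ear therefore creates exactly one new $c$-cycle and no shorter cycle. For even $c$, it also preserves bipartiteness.

Set all $R_i^*=I$, and let $U$ be the rotation by $\alpha$ in a coordinate plane. Each directed edge gets an integer label $y_{ij}=-y_{ji}\in[-K,K]$ and the measurement $U^{y_{ij}}$.

The *defect* of $L\in N_{ij}$ is the sum $x$ of the labels around $L$, oriented so that it traverses $ij$ from $i$ to $j$. Thus $H_L=U^{-x}$, and a good cycle has defect $y_{ij}$. Every other edge of $L$ sees the defect $\pm x$.

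On an edge with label $y$, an ear of defect $x$ needs labels that sum to $y-x$. This is possible whenever $|y-x|\le mK$. In the matrix case, this holds for all $|x|\le bK$. In the scalar case, it holds after replacing $x$ by $-x$ if necessary. That replacement is harmless, since all functions in $\mathcal F_\alpha$ are then even.

Start from one $c$-cycle with labels $K,0,\dots,0$, whose edges form generation 0. The edges of an ear on an edge of generation $g$ have generation $g+1$. The *parent cycle* of an edge is the $c$-cycle in which it is created.

- For $g=0,\dots,T$, orient each edge of generation $g$. Let $y$ be its label and $\bar x$ the defect of its parent cycle. Attach $D_0$ clean ears and, for each $x$, a further $\nu_y(x)-\mathbf 1_{x=\bar x}$ ears of defect $x$.
- For $g=T+1$ and $g=T+2$, attach $D$ clean ears to each edge of generation $g$.

All defects stay in $[-bK,bK]$ and $\nu_y\ge1$, so the construction is well defined. It has at most $c(1+mD)^{T+3}$ edges, and no more nodes than edges.

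We check that this is a $\lambda$-instance. By (5) with $F=1$, an edge of generation at most $T$ lies in exactly $D$ cycles. At least $D_0$ of them are good. An edge of generation $T+1$ or $T+2$ has bad fraction at most $1/(D+1)$, which is below $\lambda$ because $\lambda D\ge D-D_0\ge1$. An edge of generation $T+3$ lies in a single cycle, which is entirely clean.

### B.4 Indistinguishability

By (5), every directed edge of generation at most $T$ satisfies
$$\sum_{L\in N_{ij}}F(\text{defect of }L)=\sum_x\nu(x)F(x)\qquad(F\in\mathcal F_\alpha).\tag{6}$$
This holds for both directions because $\nu$ is even. For $a\le k$, the quantity $d_L^{2a}=((2-2\cos\alpha x)/d)^a$ belongs to $\mathcal F_\alpha$ as a function of the defect $x$. In the matrix case, so does every entry of $H_L^{\otimes a}$.

We claim that at the start of iteration $t$, all directed edges of generation at most $T+1-t$ have the same state. This is true for $t=0$. Suppose that it holds for some $t\le T$. The cycles of an edge of generation at most $T-t$ contain only edges of generation at most $T+1-t$. All these cycles therefore get one common weight. By (6), all edges of generation at most $T-t$ receive the same sums. They produce the same estimate and the same next state, which proves the claim.

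In particular, all edges of generation 0 have equal estimates at every $t\le T$. Their corruption levels include 0 and $\|U^K-I\|>0$. The theorem follows with $\delta=\|U^K-I\|/2$. ∎

## C. Proof of Theorem 4.1

We first prove the limit $1/2$. Take the complete graph on $2N+1$ nodes, a node $o$, and a rotation $V\ne I$. Give half of the edges leaving $o$ the measurement $V$, and give all other edges the measurement $I$. Consider the two ground truths with $R_o^*\in\{I,V\}$ and $R_i^*=I$ elsewhere.

Under either ground truth, the bad fraction is at most $N/(2N-1)$ for edges at $o$, and at most $(c-2)/(2N-1)$ for the other edges. For $\lambda>1/2$ and large $N$, we thus have two $\lambda$-instances with equal data and different corruption levels. No algorithm can converge on both.

Proposition 3.1 now gives part 2, since $\sigma(k,m)=1$ in that case. For odd $k\le c-2$ we have $\sigma(k,m)=\sin k\varphi$, so Proposition 3.1 and Theorem 4.2 give part 1.

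For the upper bounds in part 3, Theorem 4.2 and the limit $1/2$ give
$$\lambda_{\rm sc}(c,k)\le\min\Big\{\frac12,\frac{k^2}{(c-2)^2}\Big\},\qquad\lambda_{\rm mat}(c,k)\le\min\Big\{\frac12,\frac{2k}{c-2}\Big\}.$$
The lower bounds follow from Proposition 3.1 and the inequality $\sigma(j,b)\ge\min\{1,2j/(\pi b)\}$. In the scalar case, we use the largest odd degree not exceeding $k$, which is at least $k/2$. ∎

## D. Proof of Theorem 4.3

### D.1 Convergence

Here $\kappa=1/(m^2+8)$. Put $\gamma=(1+8\kappa)^{-1/2}$, so that $r=\gamma/(m\sqrt\kappa)$. We prove by induction that every edge satisfies
$$|s_e^{(t)}-s_e^*|\le\frac2{m\beta_t}\qquad\text{and}\qquad s_e^{(t)}\ge\gamma s_e^*.$$
At $t=0$, the error is at most $\sqrt2$, and $s_e^{(0)}\ge s_e^*/\sqrt{1+\kappa}$.

Assume both bounds at $t$. At the next iteration, good cycles have weight at least $e^{-2}$, and a bad cycle $L$ has weight at most $e^{-\gamma\beta_ts_L^*}\le1$. The good cycles thus carry a share of at least $1/(1+e^2\kappa)\ge\gamma^2$ of the total weight. This gives the second bound at $t+1$.

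The triangle inequality in weighted $\ell_2$, together with (1), gives the first bound:
$$|s_e^{(t+1)}-s_e^*|^2\le e^2\kappa\max_{x\ge0}x^2e^{-\gamma\beta_tx}=\frac{4\kappa}{\gamma^2\beta_t^2}=\Big(\frac2{m\beta_{t+1}}\Big)^2.$$

### D.2 Convergence to a Wrong Answer

We construct clean edges that look corrupted for a long time. We use them to drive one node into a wrong state, which then sustains itself.

**Step 1: an ideal recursion.** Let $U$ be a small rotation in a coordinate plane, and put $\tau=\|U-I\|>0$. Then $\|U^m-I\|=m\tau(1+O(\tau^2))$. In this step, implied constants depend only on $c,d,B$. Set $\kappa=(1-\tau^2)/m^2$, so that $\lambda<1/(m^2+1)$.

Let $X_0=Y_0=1$, and define
$$u_t=\|U^m-I\|\sqrt{\frac{\kappa X_t}{1+\kappa X_t}},\qquad v_t=\frac{\tau}{\sqrt{1+\kappa Y_t}},$$
$$X_{t+1}=e^{\beta_tm(u_t-v_t)},\qquad Y_{t+1}=e^{\beta_t(mu_t-v_t)}.\tag{7}$$
We claim that for small $\tau$, every allowed schedule gives $u_t\ge\tau/2$ for all $t$.

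Put $\eta=(1+m^{-2})^{-1/2}>1/2$. Both $u_0$ and $v_0$ equal $\eta\tau(1+O(\tau^2))$. Since $1/B\le\beta_0\le B$, the bounds
$$X_t\ge1-\tau^2,\qquad Y_t\ge e^{\tau/(2B)}\tag{8}$$
hold at $t=1$ for small $\tau$. Whenever (8) holds, we have $u_t\ge\eta\tau(1-O(\tau^2))$ and $v_t\le\eta\tau(1-\Omega(\tau))$. For small $\tau$, this gives $u_t\ge\max(v_t,\tau/2)$, which implies (8) at $t+1$. The claim follows. We fix such a $\tau$, and hence $\lambda$, independently of the schedule.

**Step 2: the graph.** Set all $R_i^*=I$. Choose an integer $q$ with $q-1\ge2/\lambda$, and a rotation $V$ with $\Delta:=\|V-I\|=\tau/8$. Join a node $o$ to $q$ other nodes by *spokes*. Two spokes leave $o$ with measurement $V$, and the others are clean.

We use three further types of edges. *Decoys* and *anchors* are clean, and a *tilted* edge has measurement $U$ in one direction. Join the outer ends of each pair of spokes by a separate path of length $c-2$. This path consists of decoys of generation 0 if both spokes are clean, and of anchors otherwise.

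So far, each spoke lies in exactly $q-1$ cycles of length $c$, one with each other spoke. A cycle that avoids $o$ has length at least $3(c-2)$, which exceeds $c$ unless $c=3$. In all cases, each path edge lies in at most $q$ cycles of length $c$.

For integers $T$ and $D$ to be chosen, put $D'=\lfloor\kappa D\rfloor-q$ and attach ears as follows.

- A decoy of generation less than $T$ gets $D$ ears of decoys, and $D'$ ears of tilted edges with product $U^m$.
- A tilted edge of generation less than $T$ gets $D$ ears of decoys. It also gets $D'$ ears made of one tilted edge and $m-1$ anchors, with product equal to its own measurement.
- A decoy or tilted edge of generation $T$ gets $D$ ears of anchors.
- An anchor gets $D$ ears of clean *terminal* edges, which get no ears.

Each decoy, tilted edge and anchor has at least $D$ good cycles and at most $D'+q\le\kappa D$ bad ones. A terminal edge lies in one cycle, which is clean. A spoke has at most 2 bad cycles out of $q-1$. Hence this is a $\lambda$-instance.

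Terminal edges always have estimate 0. Each anchor therefore has $D$ cycles of weight 1 and inconsistency 0, and at most $q$ other cycles. Consequently,
$$s_e^{(t)}\le\sqrt{2q/D}\qquad\text{for every anchor }e\text{ and every }t.\tag{9}$$

**Step 3: the spokes are reversed.** Fix $T$ and let $D\to\infty$. Up to iteration $T$, all weights are bounded below by a positive constant independent of $D$. For a decoy or tilted edge, the at most $q$ cycles other than its own ears therefore have vanishing influence.

Since $D'/D\to\kappa$, equations (2) and (9) reduce in the limit to (7). More precisely, induction on $t$ shows that the estimates of decoys and tilted edges of generation less than $T-t$ converge uniformly to $u_t$ and $v_t$, respectively.

A cycle through $o$ has inconsistency $\Delta$ if exactly one of its spokes is corrupted, and 0 otherwise. For $t\le T$, the estimates of clean and corrupted spokes thus converge to numbers $a_t$ and $z_t$ in $[0,\Delta]$, respectively. These numbers do not depend on $T$, and they satisfy
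$$a_{t+1}^2=\frac{\Delta^2}{1+\frac{q-3}2e^{-\beta_t(a_t-z_t+(c-2)u_t)}},\qquad z_{t+1}^2=\frac{\Delta^2}{1+\frac1{q-2}e^{\beta_t(a_t-z_t)}}.$$

Since $u_t\ge4\Delta$, the first denominator is at most $1+qe^{-3\beta_t\Delta}$. The second is at least $1+e^{-\beta_t\Delta}/q$. As $\beta_t\to\infty$, it follows that $a_t\to\Delta$ and that $a_t\ge z_t$ for large $t$. The latter gives $z_{t+1}\le\Delta/\sqrt{1+1/q}$. Therefore $\liminf_t(a_t-z_t)>0$, and so $z_t\to0$.

**Step 4: the reversal is permanent.** Choose $T$ such that $a_T>3\Delta/4$, $z_T<\Delta/4$, and
$$\varepsilon_t:=qe^{-\beta_t\Delta/4}\le1/16\qquad\text{for all }t\ge T.$$
Then choose $D$ so large that the bound in (9) is at most $\Delta/(4c)$ and that, at $t=T$,
$$s_e^{(t)}\ge3\Delta/4\ \text{ on clean spokes},\qquad s_e^{(t)}\le\Delta/4\ \text{ on corrupted spokes}.\tag{10}$$

Assume (10) at some $t\ge T$, and consider any spoke. At least one of its cycles has a corrupted edge as its other spoke. The remaining edges of such a cycle are anchors, so its next weight is at least $e^{-\beta_t\Delta/2}$. Each cycle whose other spoke is clean has weight at most $e^{-3\beta_t\Delta/4}$. Cycles of the latter kind therefore carry a share of at most $\varepsilon_t$ of the total weight.

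It follows that $s_e^{(t+1)}\ge\Delta\sqrt{1-\varepsilon_t}$ on clean spokes and $s_e^{(t+1)}\le\Delta\sqrt{\varepsilon_t}$ on corrupted spokes. This gives (10) at $t+1$. Since $\varepsilon_t\to0$ and no spoke has an estimate above $\Delta$, the estimates converge to $\Delta$ on the clean spokes and to 0 on the corrupted ones. ∎
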